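# Determinantal Point Process Approximation under Local Positive Dependence: A Sharp One-Third Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anzai and Hino showed that, in forward Kullback–Leibler divergence, no determinantal point process (DPP) approximates a weakly positively associated target better than the product of its marginals. Under pairwise positive correlation alone, an improvement is possible. We determine how large it can be, for real symmetric kernels and strictly positive targets on $N$ items. For arbitrary marginals, the improvement is at most one third of the entropy of the independent approximation, and hence at most $(N/3)\log 2\approx0.231N$. For $N=4^n$, this value is attained up to $O(\log N)$ by targets whose pairs are all strictly positively correlated. We then consider stronger local assumptions. For large $N=4^n$, a target built from cubic residues is positively orthant dependent and has log-supermodular marginals on all sets of at most $\frac19\log_2N$ items, yet a DPP improves on independence by more than $0.119N$. Finally, for any $k=o(N)$, there are sparse targets with log-supermodular marginals up to order $k$ whose DPP approximation error tends to zero, while the error of the independent approximation tends to one.

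## 1 Introduction

Determinantal point processes describe random subsets whose elements repel one another [1]. They are a standard model of diversity in machine learning [2]. Since the DPP family contains all product distributions, the value of fitting a DPP to a target $p^*$ can be measured by the improvement

$$
\Delta(p^*):=\mathrm{KL}(p^*\|\nu_I)-\inf_{p\in\mathrm{DPP}}\mathrm{KL}(p^*\|p),
$$

where $\nu_I$ is the product of the one-dimensional marginals of $p^*$.

Anzai and Hino [3] proved that $\Delta(p^*)=0$ when $p^*$ dominates $\nu_I$ in the supermodular order, and in particular when $p^*$ is weakly positively associated. These conditions involve all $N$ items at once. Under strict pairwise positive correlation, they proved that $\nu_I$ is a local optimum, and they gave a numerical example on three items in which it is not a global one. They asked for global and quantitatively sharp versions of their local results. We answer this question for pairwise positive correlation, and we examine how much is gained by assuming attraction on larger sets of items.

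Brunel et al. [4] study the DPP likelihood when the model is correctly specified. For an arbitrary data set of $m$ subsets, Grigorescu et al. [5] show that the negative log-likelihood of the diagonal kernel is within a factor $(1+o(1))\log m$ of the optimum, with a better factor for rare items. Their bound rests on Hadamard's inequality and does not use the correlations in the data. Anari, Oveis Gharan and Vinzant [6] compare the entropy of a log-concave distribution with its marginal entropies. This corresponds to drawing the subset from the model itself, whereas our targets have correlations of the opposite sign.

Our main result, proved in Section 3, is that every strictly positive, pairwise positively correlated target satisfies

$$
\Delta(p^*)\le \tfrac13H(\nu_I)\le \tfrac N3\log2,
$$

where $H$ denotes entropy. It follows from a finer bound with one explicit term for each item. The estimate is in the spirit of the Gauss–Radau bounds for log-determinants of Bai and Golub [7]. The main difficulty is that the marginals may differ between items. We handle it with an interpolation in which every item has the same average effect on the resolvent bound.

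Section 4 shows that the constant $1/3$ is optimal. For the extremal targets, $\nu_I$ is a local optimum and the matching bound of [3, Proposition 3] guarantees no improvement at all. The algebraic configuration behind these targets is known. It is a form of the paired difference sets of Fickus et al. [8], and a tensor power of the four-state Potts spin model [9].

Section 5 treats targets whose marginals up to a growing order are log-supermodular. At order $\frac19\log_2N$, more than half of the maximal improvement $(N/3)\log2$ is still possible, even with positive orthant dependence of all orders. The construction uses the approximate independence of shifted multiplicative characters, as in Alon et al. [10]. For quadratic residues, Kunisky [11] showed that the corresponding submatrix has the same limiting spectrum as for a random subset. We use cubic residues, for which the spectrum is different. A second, sparse example shows that log-supermodularity up to any order $o(N)$ does not make independence optimal within a constant factor in KL divergence.

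## 2 Preliminaries

### 2.1 Determinantal point processes

Logarithms are natural unless a base is shown. A *target* is a strictly positive distribution $p^*$ on $2^{[N]}$. For $Y\sim p^*$, write $X_i=1\{i\in Y\}$ and $\mu_i=\mathbb E X_i$. Then

$$
H(\nu_I)=\sum_i h(\mu_i),\qquad h(\mu):=-\mu\log\mu-(1-\mu)\log(1-\mu).
$$

A real symmetric matrix $K$ with $O\preceq K\preceq I$ defines a DPP $p_K$ with inclusion probabilities $\det K_S$. If $I_S$ denotes the diagonal projection onto the coordinates in $S$, then [2]

$$
p_K(S)=|\det(K-I_{S^c})|.
$$

The DPP is strictly positive when $O\prec K\prec I$. The entropy of $p^*$ cancels in the definition of $\Delta$, so

$$
\Delta(p^*)=H(\nu_I)+\sup_K\mathbb E_{p^*}\log p_K(Y).\tag{1}
$$

We use the following reduction, stated in terms of marginal kernels.

**Theorem (Marginal matching; [3, Theorem 1]).** *The supremum in (1) is unchanged when restricted to kernels with $O\prec K\prec I$ and $K_{ii}=\mu_i$ for all $i$.*

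Two of our examples use kernels $K=(I+rB)/2$, where $B$ is symmetric and orthogonal and $0<r<1$. With $\Sigma_S:=2I_S-I$, these satisfy

$$
p_K(S)=2^{-N}|\det(\Sigma_S+rB)|\ge\Big(\frac{1-r}2\Big)^N,\tag{2}
$$

since every singular value of $\Sigma_S+rB$ is at least $1-r$.

### 2.2 Local and global positive dependence

A distribution satisfies *pairwise positive correlation* (p-PC) if $\operatorname{Cov}(X_i,X_j)\ge0$ for all $i\ne j$. It satisfies *strict* p-PC if all these covariances are positive.

A strictly positive distribution $p$ satisfies the *positive lattice condition* (PLC) if $\log p$ is supermodular. Equivalently,

$$
p(S)\,p(S\cup\{i,j\})\ge p(S\cup\{i\})\,p(S\cup\{j\})\qquad(i\neq j,\ \ i,j\notin S).\tag{3}
$$

We say that $p$ is *$k$-PLC* if each of its marginals on at most $k$ items satisfies PLC. Thus $2$-PLC is the same as p-PC, while $N$-PLC implies $\Delta=0$ by [3, Corollary 1].

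A distribution is *positively orthant dependent* (POD) if, for every $S\subset[N]$,

$$
\Pr(S\subset Y)\ge\prod_{i\in S}\mu_i,\qquad \Pr(S\cap Y=\emptyset)\ge\prod_{i\in S}(1-\mu_i).\tag{4}
$$

By the FKG inequality [12], $k$-PLC implies (4) for $|S|\le k$. The indicators of both events in (4) are supermodular, so POD is a weakening of the supermodular-order hypothesis of [3, Theorem 2]; see also [13].

## 3 Pairwise Positive Correlation: A Global Bound

For $0<\mu<1$, define

$$
\varphi(\mu):=\frac{v\log(1/v)}{1-v},\qquad v=\mu(1-\mu).
$$

**Theorem 1.** *If a target $p^*$ satisfies p-PC, then every DPP $p_K$ satisfies*

$$
-\mathbb E_{p^*}\log p_K(Y)\ge\sum_{i=1}^N\varphi(\mu_i).
$$

*Moreover,*

$$
\Delta(p^*)\le\sum_{i=1}^N\{h(\mu_i)-\varphi(\mu_i)\}\le\frac13H(\nu_I)\le\frac N3\log2.\tag{5}
$$

In the proof, we replace $I_{Y^c}$ in $\det(K-I_{Y^c})$ by a diagonal matrix whose entries move away from $[0,1]$. The first lemma specifies how they move. Its proof, and that of Lemma 3, are given in Appendix A.

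**Lemma 1.** *Fix $\mu\in(0,1)$. For each $\tau>0$, the equations*

$$
\frac\mu a-\frac{1-\mu}{1+b}=\tau,\qquad\frac{1-\mu}b-\frac\mu{1+a}=\tau\tag{6}
$$

*have a unique solution $a,b>0$. The functions $a(\tau)$ and $b(\tau)$ are continuously differentiable with negative derivatives. Both tend to $\infty$ as $\tau\downarrow0$ and to $0$ as $\tau\to\infty$.*

**Lemma 2.** *Let $O\prec K\prec I$, and let $Z=\operatorname{Diag}(z_1,\dots,z_N)$ with real entries $z_j\notin[0,1]$. Then $Z-K$ is invertible and, for every $i$,*

$$
w_i:=K_{ii}-\sum_j\frac{K_{ij}^2}{z_j}>0,\qquad [(Z-K)^{-1}]_{ii}\ge\frac1{z_i}+\frac{K_{ii}^2}{z_i^2w_i}.
$$

*Proof.* Since $Z^{-1}\prec I$, the matrix $M=I-K^{1/2}Z^{-1}K^{1/2}$ is positive definite. The Woodbury identity gives

$$
(Z-K)^{-1}=Z^{-1}+Z^{-1}K^{1/2}M^{-1}K^{1/2}Z^{-1}.
$$

For $u=K^{1/2}e_i$, we have $u^\top u=K_{ii}$ and $u^\top Mu=w_i>0$. By the Cauchy–Schwarz inequality, $u^\top M^{-1}u\ge K_{ii}^2/w_i$. ∎

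**Lemma 3.** *For all $\mu\in(0,1)$, we have $\varphi(\mu)\ge\frac23h(\mu)$, with equality at $\mu=1/2$.*

*Proof of Theorem 1.* By marginal matching, we may assume that $O\prec K\prec I$ and $K_{ii}=\mu_i$. Let $a_j(\tau),b_j(\tau)$ solve (6) with $\mu=\mu_j$. Define a random diagonal matrix $Z=Z(\tau)$ by

$$
z_j=\begin{cases}-a_j,&j\in Y,\\ 1+b_j,&j\notin Y.\end{cases}
$$

We first bound the diagonal entries of the resolvent. Fix $i$, and abbreviate

$$
\mu=\mu_i,\quad v=\mu(1-\mu),\quad a=a_i,\quad b=b_i,\quad W=ab+v(1+a+b).
$$

For $j\ne i$, the variable $-1/z_j$ is an increasing function of $X_j$, and its mean is $\tau$ by (6). Pairwise positive correlation gives $\Pr(X_j=1\mid X_i=0)\le\mu_j$. Therefore

$$
\mathbb E[-1/z_j\mid X_i=0]\le\tau .
$$

Also, $K^2\preceq K$ gives $\sum_{j\ne i}K_{ij}^2\le v$. Using the first equation in (6) and the identity $\mu+(1-\mu)^2=1-v$, we obtain

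$$
\mathbb E[w_i\mid X_i=0]\le\mu-\frac{\mu^2}{1+b}+v\tau
=\mu\Big(1+\frac va-\frac{1-v}{1+b}\Big)=\frac{\mu W}{a(1+b)}.
$$

Lemma 2 and Jensen's inequality for $w\mapsto1/w$ now yield

$$
\mathbb E\big[(1-X_i)\,[(Z-K)^{-1}]_{ii}\big]\ge\frac{1-\mu}{1+b}+\frac{va}{(1+b)W}.\tag{7}
$$

The substitution

$$
(Y,K,Z,\mu_j,a_j,b_j)\mapsto(Y^c,\ I-K,\ I-Z,\ 1-\mu_j,\ b_j,\ a_j)
$$

preserves p-PC and interchanges the two equations in (6). It turns (7) into

$$
\mathbb E\big[X_i\,[(K-Z)^{-1}]_{ii}\big]\ge\frac\mu{1+a}+\frac{vb}{(1+a)W}.\tag{8}
$$

We next integrate these bounds. Define

$$
\Psi_i(a,b)=\mu\log(1+a)+(1-\mu)\log(1+b)+\frac v{1-v}\log\frac W{(1+a)(1+b)}.
$$

Since $(a+v)(1+b)-W=(1-v)a$, the right-hand side of (7) is $\partial_b\Psi_i$. By symmetry, that of (8) is $\partial_a\Psi_i$. Set

$$
F(\tau)=\mathbb E\log|\det(Z-K)|-\sum_i\Psi_i(a_i,b_i).
$$

For each value of $Y$,

$$
\frac d{d\tau}\log|\det(Z-K)|=\sum_i\Big\{a_i'X_i[(K-Z)^{-1}]_{ii}+b_i'(1-X_i)[(Z-K)^{-1}]_{ii}\Big\}.
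$$

Because $a_i',b_i'<0$, inequalities (7) and (8) show that $F'(\tau)\le0$.

It remains to evaluate the endpoints. As $\tau\downarrow0$, all $a_i$ and $b_i$ tend to infinity. Both terms in the definition of $F$ then equal

$$
\sum_i\{\mu_i\log a_i+(1-\mu_i)\log b_i\}+o(1),
$$

so $F(\tau)\to0$. As $\tau\to\infty$, we have $Z\to I_{Y^c}$ and $\Psi_i\to-\varphi(\mu_i)$. Hence

$$
\mathbb E\log p_K(Y)+\sum_i\varphi(\mu_i)=\lim_{\tau\to\infty}F(\tau)\le0 .
$$

This is the first assertion. Together with (1) and Lemma 3, it gives (5). ∎

**Remark 1.** The correlation hypothesis is needed. Take $N/2$ independent pairs, each of which selects one of its two items uniformly with probability close to one. The matching bound [3, Proposition 3] then gives an improvement close to $(N/2)\log2$.

**Remark 2.** Let $p$ be any p-PC distribution with marginals in $(0,1)$, for example an empirical one. The mixture $(1-\varepsilon)p+\varepsilon\nu_I$ is a p-PC target with the same marginals. Letting $\varepsilon\downarrow0$ gives $-\mathbb E_p\log p_K(Y)\ge\frac23H(\nu_I)$ for $O\prec K\prec I$, and then for all kernels by continuity. On such data, the diagonal kernel studied in [5] is within a factor $3/2$ of the optimal negative log-likelihood.

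## 4 Sharpness: Targets That Attain One Third

### 4.1 From Approximate Independence to Local Attraction

Let $\pi$ be the law obtained by drawing $\theta$ uniformly from $\{0,\frac14,\frac34,1\}$ and then including each item independently with probability $\theta$. This law is strictly positive. A small admixture of $\pi$ makes approximately independent marginals log-supermodular.

**Lemma 4.** *Let $k\ge2$, $\mu\in[\frac13,\frac12]$ and $0<\delta\le\frac12$. Suppose that a distribution $p_0$ satisfies*

$$
\big|\Pr\nolimits_{p_0}(Y\cap T=S)-\mu^{|S|}(1-\mu)^{|T\setminus S|}\big|\le\varepsilon\qquad(S\subset T,\ |T|\le k).\tag{9}
$$

*If $4\varepsilon<12^{-k}\delta$, then $(1-\delta)p_0+\delta\pi$ is a $k$-PLC target satisfying strict p-PC.*

*Proof.* Fix $T$ with $|T|\le k$, distinct $i,j\in T$, and the values of the other indicators in $T$. Arrange the four marginal probabilities of the mixture in a $2\times2$ matrix $P$ indexed by $(X_i,X_j)$.

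Each entry of $P$ is within $\varepsilon$ of the corresponding entry of

$$
P_0=\sum_\theta c_\theta u_\theta u_\theta^\top,\qquad u_\theta=(1-\theta,\theta)^\top,
$$

where $\theta$ ranges over $\{\mu,0,\frac14,\frac34,1\}$. Here $c_\theta$ is the mixture weight times the probability, under the product law with parameter $\theta$, of the fixed values. In particular,

$$
c_\mu\ge\tfrac12\,3^{2-k},\qquad c_{3/4}\ge\tfrac\delta4\,4^{2-k}.
$$

The Cauchy–Binet formula gives

$$
\det P_0=\sum_{\theta<\theta'}c_\theta c_{\theta'}(\theta-\theta')^2\ge\frac{c_\mu c_{3/4}}{16}\ge12^{-k}\delta .
$$

The entries of both matrices lie in $[0,1]$, so $|\det P-\det P_0|\le4\varepsilon$. Thus $\det P>0$, which is (3) for the marginal on $T$. For $T=\{i,j\}$, this determinant equals $\operatorname{Cov}(X_i,X_j)$. ∎

### 4.2 A Tensor Construction

**Theorem 2.** *Let $N=4^n$ with $n\ge1$.*

1. *There is a target satisfying strict p-PC with $\Delta(p^*)\ge\frac N3\log2-O(\log N)$.*
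2. *For large $n$, there is a $3$-PLC target satisfying strict p-PC with $\Delta(p^*)\ge\frac N3\log2-O(\sqrt N\log N)$.*

By [3, Proposition 2], the independent approximation is a local optimum for both targets.

*Proof.* Identify the ground set with $[4]^n$. Draw $t\in[4]^n$ uniformly, and let $p_0$ be the law of $Y=\{x:\sigma_x=1\}$, where

$$
\sigma_x=(-1)^{|\{\ell\,:\,x_\ell=t_\ell\}|}.
$$

The expectation of a product of these signs factors over the coordinates $\ell$. If $j$ symbols occur an odd number of times in coordinate $\ell$, its factor is $1-j/2$. Hence, for distinct $x,y,z$,

$$
\mathbb E\sigma_x=N^{-1/2},\qquad\mathbb E\sigma_x\sigma_y=0,\qquad|\mathbb E\sigma_x\sigma_y\sigma_z|=N^{-1/2}.\tag{10}
$$

Let $u=\frac12(1,1,1,1)^\top$ and $B=(I_4-2uu^\top)^{\otimes n}$. Then

$$
\Sigma_YB=\bigotimes_{\ell=1}^n(I_4-2e_{t_\ell}e_{t_\ell}^\top)(I_4-2uu^\top).
$$

Each factor is a product of two reflections whose unit normals have inner product $1/2$. Its eigenvalues are therefore $1,1,e^{2\pi\mathrm i/3},e^{-2\pi\mathrm i/3}$. It follows that $(\Sigma_YB)^3=I$ and $\operatorname{tr}(\Sigma_YB)=1$. Each nonreal cube root of unity thus has multiplicity $(N-1)/3$, and

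$$
|\det(\Sigma_Y+rB)|=(1+r)(1+r^3)^{(N-1)/3}\tag{11}
$$

for every $Y$ in the support of $p_0$.

For $0<\delta\le1/2$, set

$$
p^*=(1-\delta)p_0+\delta\pi,\qquad r=1-\delta,\qquad K=(I+rB)/2.
$$

Under $p^*$, each sign $2X_x-1$ has mean $(1-\delta)N^{-1/2}$. Since $h(\mu)\ge\log2-(2\mu-1)^2$, we have $H(\nu_I)\ge N\log2-1$. In (1), we use (11) for the component $p_0$ and the lower bound (2) for the component $\pi$. This gives

$$
\begin{aligned}
\Delta(p^*)&\ge(1-\delta)\frac{N-1}3\log(1+r^3)-\delta N\log\frac1\delta-1\\
&=\frac N3\log2-O\Big(1+\delta N\log\frac1\delta\Big).
\end{aligned}
$$

By (10), the covariance of two distinct signs under $p^*$ is $\frac58\delta-(1-\delta)^2/N$. It is positive for $\delta=2/N$, which proves the first assertion.

For the second, expand the indicator of $\{Y\cap T=S\}$ in products of signs. By (10), condition (9) holds with $k=3$, $\mu=1/2$ and $\varepsilon=N^{-1/2}$. For large $N$, Lemma 4 applies with $\delta=7000N^{-1/2}$. ∎

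**Corollary 1.** *For every $N\ge2$, the supremum of $\Delta(p^*)$ over p-PC targets on $N$ items is $\frac N3\log2-O(\log^2N)$. In particular, the coefficient $1/3$ of $H(\nu_I)$ in (5) cannot be reduced.*

*Proof.* The upper bound is Theorem 1. For the lower bound, use the base-four expansion of $N$ to split the items into $O(\log N)$ blocks whose sizes are powers of four. Take independent targets from Theorem 2(1) on the blocks, with a fair coin on each block of size one. The product satisfies p-PC. Block-diagonal kernels show that its improvement is at least the sum of the improvements on the blocks. ∎

## 5 Higher-Order Local Dependence: Improvement Persists

A $k$-PLC target that factors over blocks of at most $k$ items satisfies PLC, and so has $\Delta=0$. Products of a fixed example therefore give no information as $k$ grows. The targets in this section have a different structure.

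### 5.1 Linear Improvement from Cubic Residues

Let $N=4^n$, and let $\mathbb F$ be the field with $N$ elements. Put $\psi(x)=(-1)^{\operatorname{Tr}x}$, where the trace is taken to $\mathbb F_2$. Let $\chi$ be the cubic character obtained by composing a fixed nontrivial character of $\mathbb F_4^\times$ with the norm, and set $\chi(0)=0$. For a character $\lambda$ of $\mathbb F^\times$, write $g(\lambda)=\sum_{x\ne0}\lambda(x)\psi(x)$.

We need special cases of three known results.

**Theorem (Weil; [14, Theorem 5.41]).** *If a monic polynomial $f\in\mathbb F[s]$ is not a cube and has $j\ge1$ distinct roots in its splitting field, then $|\sum_{s\in\mathbb F}\chi(f(s))|\le(j-1)\sqrt N$.*

**Theorem (Katz; [15, Theorem 9.5], see also [16]).** *As $n\to\infty$, the points*

$$
N^{-1/2}\big(g(\lambda),g(\lambda\chi),g(\lambda\chi^2)\big),\qquad\lambda^3\ne1,
$$

*become equidistributed for Haar measure on the torus $\mathbb T^3$.*

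**Theorem (Smyth; [17]).** *If $(\zeta_1,\zeta_2,\zeta_3)$ is uniform on $\mathbb T^3$, then*

$$
\mathfrak m:=\mathbb E\log|\zeta_1+\zeta_2+\zeta_3|=\frac{3\sqrt3}{4\pi}\sum_{j\ge0}\Big\{\frac1{(3j+1)^2}-\frac1{(3j+2)^2}\Big\}=0.32306\ldots
$$

**Theorem 3.** *Let $N=4^n$ and $k=\lfloor\frac19\log_2N\rfloor$. For large $n$, there is a target $p^*$ that is $k$-PLC and POD, satisfies strict p-PC, and has*

$$
\Delta(p^*)\ge(\kappa-o(1))N,\qquad\kappa:=\frac23\mathfrak m+\frac13\log\frac34=0.1194\ldots
$$

*Proof.* Let $C\subset\mathbb F^\times$ be the subgroup of cubes, of size $d=(N-1)/3$. Let $p_0$ be the law of $Y=s+C$ for a uniform $s\in\mathbb F$. Define

$$
p^*=(1-\delta)p_0+\delta\pi,\qquad\delta=1/\log N.
$$

All marginals of $p^*$ are equal, and they tend to $1/3$.

We begin with the dependence properties. Fix $S\subset T$ with $|T|\le k$, and put

$$
f_x(s)=\tfrac13\{1+\chi(s-x)+\chi(s-x)^2\}.
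$$

For $s\notin T$, the product

$$
\prod_{x\in S}f_x(s)\prod_{x\in T\setminus S}(1-f_x(s))
$$

is the indicator of $(s+C)\cap T=S$. For $s\in T$, it lies in $[0,1]$.

When the product is expanded, its constant term is $(1/3)^{|S|}(2/3)^{|T\setminus S|}$. Each other term is a multiple of $\chi(\prod_x(s-x)^{e_x})$, with exponents $e_x\in\{0,1,2\}$ not all zero. The absolute values of the coefficients sum to at most $(4/3)^k$. By Weil's bound, the left-hand side of (9), with $\mu=1/3$, is at most

$$
\frac{k(4/3)^k}{\sqrt N}+\frac kN\le\frac{2k(4/3)^k}{\sqrt N}=:\varepsilon .
$$

Since $16^k\le N^{4/9}$, we have $4\varepsilon\,12^k\le8kN^{-1/18}<\delta$ for large $N$. Lemma 4 gives $k$-PLC and strict p-PC.

In particular, (4) holds for $|S|\le k$. For $|S|>k$, both probabilities in (4) are at least $\delta/4$, because of the components $\theta=0$ and $\theta=1$ of $\pi$. For large $N$, both products in (4) are at most $0.7^{k+1}<\delta/4$. Thus $p^*$ is POD.

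We next construct the kernel. The real $N\times d$ matrix

$$
V=\big(N^{-1/2}\psi(xy)\big)_{x\in\mathbb F,\ y\in C}
$$

has orthonormal columns. Fix $r\in(0,1)$, and set $B=2VV^\top-I$ and $K=(I+rB)/2$. The entry $K_{xy}$ depends only on $x+y=x-y$. Hence $p_K(s+C)=p_K(C)$ for every $s$.

Let $c_1,\dots,c_d\in[0,1]$ be the eigenvalues of $\Gamma=V^\top I_CV$. Applying the matrix determinant lemma to $\Sigma_C+rB=(\Sigma_C-rI)+2rVV^\top$ gives

$$
\begin{aligned}
|\det(\Sigma_C+rB)|&=(1-r)^d(1+r)^{N-d}\,\Big|\det\Big(I+\frac{2r}{1-r}\Gamma-\frac{2r}{1+r}(I-\Gamma)\Big)\Big|\\
&=(1+r)^{N-2d}\prod_{j=1}^d\{(1-r)^2+4rc_j\}.
\end{aligned}\tag{12}
$$

To find the $c_j$, note that $\Gamma=U^2$, where $U=(N^{-1/2}\psi(xy))_{x,y\in C}$. Let $\lambda$ be a character of $\mathbb F^\times$, restricted to $C$. Substituting $y\mapsto y/x$ gives $U\lambda=\gamma(\lambda)\bar\lambda$, where

$$
\gamma(\lambda)=\frac1{\sqrt N}\sum_{y\in C}\psi(y)\lambda(y)=\frac{g(\lambda)+g(\lambda\chi)+g(\lambda\chi^2)}{3\sqrt N}.
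$$

Since $U$ is real, $\Gamma\lambda=|\gamma(\lambda)|^2\lambda$. The characters of $C$ form a basis of the functions on $C$, and each has exactly three extensions to $\mathbb F^\times$. By Katz's theorem, the empirical distribution of the $c_j$ therefore converges to the law of $|\zeta_1+\zeta_2+\zeta_3|^2/9$.

The function $c\mapsto\log\{(1-r)^2+4rc\}$ is continuous on $[0,1]$. Equations (2) and (12) thus give

$$
\begin{aligned}
\lim_{n\to\infty}\frac{\log p_K(C)}N
&=-\log2+\frac{\log(1+r)}3+\frac13\,\mathbb E\log\Big\{(1-r)^2+\frac{4r}9|\zeta_1+\zeta_2+\zeta_3|^2\Big\}\\
&\ge\frac13\log\frac{r(1+r)}{18}+\frac23\mathfrak m .
\end{aligned}
$$

By (2), the component $\delta\pi$ contributes only $o(N)$ to the expected log-likelihood for fixed $r$. Since $h(1/3)=\frac13\log\frac{27}4$, equation (1) yields

$$
\liminf_{n\to\infty}\frac{\Delta(p^*)}N\ge\frac13\log\frac{3r(1+r)}8+\frac23\mathfrak m .
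$$

The target does not depend on $r$, and letting $r\uparrow1$ completes the proof. ∎

Since $\kappa>\frac16\log2$, these targets retain more than half of the largest improvement permitted by Theorem 1.

### 5.2 Vanishing Approximation Error for Sparse Targets

For sparse targets, log-supermodularity can hold up to a much higher order while a DPP removes almost all of the error of the independent approximation.

**Theorem 4.** *Let $2\le k=k(N)=o(N)$. For large $N$, there is a $k$-PLC target $p^*$ such that*

$$
\inf_{p\in\mathrm{DPP}}\mathrm{KL}(p^*\|p)=O\Big(\frac kN\log\frac Nk\Big),\qquad\mathrm{KL}(p^*\|\nu_I)=1+o(1).
$$

*Both sides of the first inequality in (5) tend to $1$ for these targets.*

*Proof.* Put $\varepsilon=k/N$, $\theta=1/k$ and $\delta=3\varepsilon^2$. Let $p_0$ be uniform on the singletons, and let $p_1$ include each item independently with probability $\theta$. Set $p^*=(1-\delta)p_0+\delta p_1$.

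Consider a marginal on $t$ items, where $2\le t\le k$, and let $q_j$ be the probability of a specified $j$-element subset. Then $q_j\ge\delta\theta^j(1-\theta)^{t-j}$, with equality for $j\ge2$. Hence $q_j^2\le q_{j-1}q_{j+1}$ for $2\le j<t$. For the remaining inequality, we have

$$
q_0\ge(1-\delta)(1-\varepsilon),\qquad q_1\le\frac{1+3\varepsilon}N,\qquad q_2\ge\frac3{eN^2}.
$$

Since $3>e$, it follows that $q_1^2<q_0q_2$ for large $N$. By (3), $p^*$ is $k$-PLC.

Now take the DPP $p(S)=\det L_S/\det(I+L)$ with $L=(\varepsilon^{-1}\mathbf 1\mathbf 1^\top+\varepsilon I)/N$. For $|S|=j$,

$$
\det L_S=N^{-j}\varepsilon^{j-1}(\varepsilon+j/\varepsilon),\qquad
\det(I+L)\le(1+\varepsilon/N)^N(1+1/\varepsilon)\le e^{2\varepsilon}/\varepsilon .
$$

Each singleton therefore has probability at least $e^{-2\varepsilon}/N$. Every set $S$ has probability at least $e^{-2\varepsilon}\varepsilon(\varepsilon/N)^{|S|}$. Using convexity of the KL divergence, $p_1(S)\le\theta^{|S|}$ and $N\theta=1/\varepsilon$, we obtain

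$$
\mathrm{KL}(p^*\|p)\le2\varepsilon+\delta\Big(1+\frac2\varepsilon\Big)\log\frac1\varepsilon=O\Big(\varepsilon\log\frac1\varepsilon\Big).
$$

The common marginal $\mu$ satisfies $N\mu\to1$. The probability of $\{|Y|=1\}$ tends to $1$ under $p^*$ and to $1/e$ under $\nu_I$. The data processing inequality gives $\mathrm{KL}(p^*\|\nu_I)\ge1-o(1)$, and so $\Delta(p^*)\ge1-o(1)$.

Conversely, $h(\mu)-\varphi(\mu)=\mu+O(\mu^2\log(1/\mu))$. The first upper bound in (5) therefore tends to $1$. Hence $\Delta(p^*)\to1$ and $\mathrm{KL}(p^*\|\nu_I)\to1$. ∎

## 6 Conclusion

Under pairwise positive correlation, a DPP can save at most one third of the log-loss of the independent approximation, and this fraction is optimal. The extremal improvement is compatible with log-supermodularity on all triples. A linear improvement remains possible under log-supermodularity up to logarithmic order together with positive orthant dependence. The global hypothesis of [3, Theorem 2] therefore cannot be replaced by these conditions, even if an error of $o(N)$ is allowed.

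Two quantities remain undetermined. We have shown that the bound $h(\mu)-\varphi(\mu)$ per item is asymptotically sharp as $\mu\to1/2$ and as $\mu\to0$, but we do not know whether it is sharp in between. For fixed $k\ge4$, our results place the largest asymptotic improvement per item over $k$-PLC targets between $\kappa=0.1194\ldots$ and $\frac13\log2=0.2310\ldots$. Its exact value is open.

## Appendix A Technical Proofs

### A.1 Proof of Lemma 1

Equations (6) can be written as $a=f_1(b)$ and $b=f_2(a)$, where

$$
f_1(b)=\frac{\mu(1+b)}{\tau(1+b)+1-\mu},\qquad f_2(a)=\frac{(1-\mu)(1+a)}{\tau(1+a)+\mu}.
$$

On $[0,\infty)$, both functions are positive, increasing, concave and bounded by $1/\tau$. Thus $f_1(f_2(a))-a$ is concave, positive at $0$ and negative for large $a$. It has exactly one positive zero. This proves existence and uniqueness, and shows that $a,b\to0$ as $\tau\to\infty$.

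The Jacobian of the left-hand sides of (6) with respect to $(a,b)$ is

$$
\begin{pmatrix}-\mu/a^2&(1-\mu)/(1+b)^2\\ \mu/(1+a)^2&-(1-\mu)/b^2\end{pmatrix}.
$$

Its determinant is positive, and all entries of its inverse are negative. The implicit function theorem gives continuous differentiability and $a',b'<0$.

Finally, clearing denominators in (6) gives

$$
\tau a(1+b)=\mu(1+b)-(1-\mu)a,\qquad\tau b(1+a)=(1-\mu)(1+a)-\mu b .
$$

The sum of these equations is $\tau(a+b+2ab)=1$, so $\max(a,b)\to\infty$ as $\tau\downarrow0$. Both right-hand sides are positive, so $(1-\mu)a<\mu(1+b)$ and $\mu b<(1-\mu)(1+a)$. Hence both $a$ and $b$ tend to infinity. ∎

### A.2 Proof of Lemma 3

Put $x=(2\mu-1)^2$. Then

$$
\varphi(\mu)=\frac{(1-x)\{2\log2-\log(1-x)\}}{3+x},\qquad h(\mu)=\log2-\sum_{j\ge1}\frac{x^j}{2j(2j-1)}.
$$

Using $-(1-x)\log(1-x)=x-\sum_{j\ge2}x^j/\{j(j-1)\}$, we find

$$
(3+x)(3\varphi-2h)=(6-8\log2)\,x-\sum_{j\ge3}\frac{4(j-2)}{(j-1)(2j-1)(2j-3)}\,x^j .
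$$

The right-hand side is continuous and concave on $[0,1]$, and it vanishes at $x=0$. It also vanishes at $x=1$, because $\varphi$ and $h$ tend to zero there. It is therefore nonnegative on $[0,1]$. ∎
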